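\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\ZZ{\mathbb Z}
\def\PP{\mathcal P}
\def\EE{\mathcal E}
\def\TT{\mathcal T}
\def\e{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal braids for recovery of sequences\\ from periodic subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dokuchaev obtained a dense subspace of $\ell_2$ recoverable from the samples $x(km)$ by requiring the spectra of $2m-1$ subsequences to vanish like $\exp(-c|\omega-\beta|^{-q})$, $q>1$, at distinct points $\beta$. We find the limits of this construction over all \emph{braids}: systems of $K$ subsequences that take one term from each period and together contain each unobserved term exactly once. For degeneracy given by an even monotone weight, some braid ensures recovery if and only if $K\ge m$ and the weight has infinite order. Thus the subsequences need not be predictable. For the exponential degeneracy above, with any $q>0$ and $K\ge m$, the critical exponent of the record length is
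\[
D_*=(1+1/q)^{K/(K-m+1)}.
\]
If $D>D_*$, an explicit braid allows recovery of $x(t)$, $|t|\le mM$, from the samples with $|k|\le M^D$ under noise of norm $\exp(-M^{Dq/(q+1)})$, with error tending to zero. If $D<D_*$, either the truncation or the noise alone keeps the error away from zero for infinitely many $M$, for every braid and every algorithm.
\end{abstract}

\section{Introduction}

This paper studies how much spectrum degeneracy, and how long a record, are needed to recover a sequence from its $m$-periodic subsequence by the method of \cite{D18}.

In \cite{D18}, a sequence is woven from $2m-1$ subsequences, which we call strands. One strand consists of the observed terms $x(km)$. Each of the others follows the observed terms on one half-line and unobserved terms on the other. If the spectrum of each strand vanishes at its own point $\beta$ like $\exp(-c|\omega-\beta|^{-q})$ with $q>1$, then the predictors of \cite{D12} recover the sequence. Such sequences are dense in $\ell_2$. Versions with spectrum gaps and with periodically located zeros were given in \cite{D16,D18p}; see also \cite{D19}, and \cite{D19s} for non-periodic observations. Prediction requires divergence of Szeg\H{o}'s logarithmic integral, so the construction of \cite{D18} fails for $q<1$. The rate of one-step prediction for zeros of this kind is determined in \cite{BKS}.

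We keep the form of the degeneracy conditions and optimize the routes of the strands. It turns out that $m$ strands and any zero of infinite order suffice, and that neither requirement can be relaxed for a braid (Theorem \ref{ThW}). For each $q>0$ and each number $K\ge m$ of strands, we find the best exponents of the record length and of the tolerable noise (Theorems \ref{ThU} and \ref{ThL}). They are strictly better than those of the braid of \cite{D18}, even for the same $K$ and $q$. The lower bounds allow arbitrary routes and nonlinear algorithms. They assume, as in \cite{D18}, that each strand takes one term per period and that different strands share only observed terms.

Several ideas used here are classical. That lacunae in a Fourier series reduce the depth of a zero needed for uniqueness goes back to Mandelbrojt \cite{Man}. Alternating ever longer blocks is the device behind Markushevich's decomposition of a continuous function into two functions quasi-analytic in Bernstein's sense. Harmonic measure governs weighted polynomial approximation on subsets of the line; see \cite{BS} and the work of Levin, Benedicks and Koosis discussed there. Our lower bound combines an estimate of Beurling's type \cite{Beu}, transferred to arbitrary sets of integers, with an averaging argument on the scale $\log\log|k|$.

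\subsubsection*{Some definitions and notations}

Sequences are complex valued, and $\|\cdot\|$ is the norm of $\ell_2=\ell_2(\ZZ)$. The Z-transform of a sequence on the unit circle is denoted by the corresponding capital letter: $Y(\omega)=\sum_k y(k)e^{-ik\omega}$.

A \emph{weight} is an even $2\pi$-periodic function $\varrho\ge1$ that is finite and non-increasing on $(0,\pi]$. It has \emph{finite order} if $\varrho(\omega)=O(|\omega|^{-s})$ as $\omega\to0$ for some $s$, and \emph{infinite order} otherwise. Degeneracy at $\beta\in(-\pi,\pi]$ is measured by
\[
\|y\|_\beta=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}|Y(\omega)|^2\varrho(\omega-\beta)^2\,d\omega\Big)^{1/2}.
\]
The weights of \cite{D18} are
\[
\varrho_q(\omega)=\max\big(1,\;L^{-1}\exp(c|e^{i\omega}-1|^{-q})\big),
\]
where $c>0$ and $L\ge1$ are fixed. We allow any $q>0$ and put $\gamma=q/(q+1)$.

A class of sequences is \emph{uniformly recoverable} from $\TT\subset\ZZ$ if, for all $t\in\ZZ$, $s>0$ and $\e>0$, some fixed finite linear combination of the terms $x(k)$, $k\in\TT$, $|k|>s$, is within $\e$ of $x(t)$ for all $x$ in the class. Such recovery is automatically robust to truncation and to small noise.

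\section{Preliminary results: a single degenerate sequence}

Instead of predicting, we interpolate across a finite gap.

\begin{lemma}\label{LemI}
Let $\varrho$ be a weight, let $n\ge1$, $N\ge2n$ and $k_0\in[-n,n]$ be integers, and let $1/N\le\delta\le1$. For $y,\xi\in\ell_2$, put
\begin{gather*}
f(z)=\exp\Big(-\frac{\delta(z-k_0)^2}{2N}\Big)\prod_{|l|\le n,\ l\ne k_0}\frac{z-l}{k_0-l},\\
\widehat y(k_0)=-\sum_{n<|k|\le N}f(k)e^{i\beta(k_0-k)}\big(y(k)+\xi(k)\big).
\end{gather*}
Then, with an absolute constant $C_0$,
\[
|y(k_0)-\widehat y(k_0)|\le N^{C_0n}\Big[\big(e^{-N\delta/16}+\varrho(\delta)^{-1}\big)\|y\|_\beta+\|\xi\|\Big].
\]
\end{lemma}

Next we describe sets of missing terms for which recovery fails. For $A\subset\ZZ$ and integers $1\le a\le b$, let
\begin{equation}\label{G}
G(a,b)=\frac12\sum_{k\in A,\ a<|k|\le b}\frac1{|k|},\qquad\text{so that}\quad 0\le G(a,b)\le\log\frac ba .
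\end{equation}

\begin{definition}
Let $\eta,\tau\in(0,1)$ and $D>1$. A set $A\subset\ZZ$ is $(\eta,\tau,D)$-thick at an integer $M\ge1$ if $\#(A\cap[-M,M])\ge\eta M$ and
\begin{equation}\label{thick}
t^\tau\le Me^{G(M,t)}\quad\text{for all integers } t\in[M,M^D].
\end{equation}
\end{definition}

\begin{lemma}\label{LemT}
Let $\varrho=\varrho_q$, $\gamma<\sigma<\tau<1$, $\eta\in(0,1)$ and $D>1$. There are $b>0$ and $M_0$ with the following property. If $A$ is $(\eta,\tau,D)$-thick at $M\ge M_0$ and $N=\lfloor M^D\rfloor$, then there exist $y,u\in\ell_2$ such that $y$ vanishes outside $A$, $U(\omega)=0$ for $N^{\sigma-1}<|\omega|\le\pi$, and
\[
\max_{|k|\le M}|y(k)|\ge\frac12,\qquad \|y-u\|_0\le1+2\varrho(\eta/24),\qquad \|u\|\le e^{-bN^\sigma}.
\]
\end{lemma}

\section{The main results: optimal braids}

Fix an integer $m\ge2$. We arrange a sequence in $m$ \emph{lanes} by writing
\[
x[k,d]=x(km-d\sgn k),\qquad k\in\ZZ,\quad d=0,\dots,m-1.
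\]
Lane $0$ is observed. The unobserved terms correspond one-to-one to the pairs $(k,d)$ with $k\ne0$ and $d\ne0$. The terms with $|k|\le M$ are the terms $x(t)$ with $|t|\le mM$.

\begin{definition}
A braid with $K$ strands is a collection of maps $d_1,\dots,d_K:\ZZ\to\{0,\dots,m-1\}$ with $d_j(0)=0$ such that, for every $k\ne0$ and every $d\in\{1,\dots,m-1\}$, exactly one $j$ has $d_j(k)=d$. The strands of $x$ are the subsequences $y_j(k)=x[k,d_j(k)]$. Given a weight and distinct points $\beta_1,\dots,\beta_K\in(-\pi,\pi]$, we put
\[
\PP(r)=\{x\in\ell_2:\ \|y_j\|_{\beta_j}\le r,\ j=1,\dots,K\},\qquad \PP=\bigcup_{r>0}\PP(r).
\]
\end{definition}

Necessarily $K\ge m-1$. The braid of \cite{D18} has $K=2m-1$: one strand stays in lane $0$, and for each $d\ne0$ there are two strands that use lane $d$, one for $k>0$ and one for $k<0$, and lane $0$ otherwise. For this braid and $\varrho=\varrho_q$, the class $\PP(r)$ is that of \cite{D18}, up to the normalization of $r$.

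Below, the distinct points $\beta_j$ and the number $r>0$ are arbitrary, and the braids we construct do not depend on them. The density argument of \cite{D16,D18} does not depend on the routes.

\begin{proposition}\label{PrD}
For every weight and every braid, $\PP$ is a dense linear subspace of $\ell_2$.
\end{proposition}

\begin{theorem}\label{ThW}
Let $\varrho$ be a weight.
\begin{enumerate}
\item[(i)] If $K\ge m$ and $\varrho$ has infinite order, then there is a braid with $K$ strands for which $\PP(r)$ is uniformly recoverable from $m\ZZ$.
\item[(ii)] If $K=m-1$ or $\varrho$ has finite order, then, for every braid with $K$ strands, $\PP(r)$ contains a nonzero sequence vanishing on $m\ZZ$.
\end{enumerate}
\end{theorem}

For example, spectra vanishing like $\exp(-\log^2|\omega-\beta|)$ suffice. The bound $K\ge m$ comes from the rule that a strand takes one term per period. Without this rule, two subsequences are enough.

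\begin{proposition}\label{PrTwo}
Let $\varrho$ have infinite order, and let $\TT\subset\ZZ$ be unbounded above and below. There are increasing maps $\pi_1,\pi_2:\ZZ\to\ZZ$, whose ranges partition $\ZZ$, such that the classes $\{x\in\ell_2:\|x\circ\pi_j\|_0\le r,\ j=1,2\}$ are uniformly recoverable from $\TT$, and their union over $r$ is dense in $\ell_2$.
\end{proposition}

\subsubsection*{Robustness of recovery: the sharp exponents}

Now let $\varrho=\varrho_q$ with $q>0$, let $K\ge m$, and put
\[
D_*=\Big(1+\frac1q\Big)^{K/(K-m+1)}.
\]
For a record length $N\le\infty$ and a noise level $\nu\ge0$, the optimal error is
\[
\EE(M,N,\nu)=\inf_{\widehat x}\ \sup_{x\in\PP(r),\ \|\xi\|\le\nu}\ \max_{|t|\le mM}|x(t)-\widehat x(t)|,
\]
where $\widehat x$ ranges over all functions of the data $\{x(km)+\xi(k)\}_{|k|\le N}$.

\begin{theorem}\label{ThU}
There are a braid with $K$ strands and a number $b>0$ such that, for every $D>D_*$ and all sufficiently large $M$,
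\[
\EE\big(M,\,M^D,\,\exp(-M^{\gamma D})\big)\le\exp(-bM^\gamma).
\]
The braid is explicit, and the bound is achieved by an explicit linear algorithm.
\end{theorem}

\begin{theorem}\label{ThL}
There is $\kappa>0$, depending only on $K$ and $\varrho_q$, with the following property. For every braid with $K$ strands and every $D\in(0,D_*)$, there are infinitely many $M$ for which some $x\in\PP(r)$ satisfies
\[
x(km)=0\ \ (|k|\le M^D),\qquad \Big(\sum_{k\in\ZZ}|x(km)|^2\Big)^{1/2}\le\exp(-M^{\gamma D}),\qquad \max_{|t|\le mM}|x(t)|\ge\kappa r.
\]
For these $M$, both $\EE(M,M^D,0)$ and $\EE(M,\infty,\exp(-M^{\gamma D}))$ are at least $\kappa r$.
\end{theorem}

Thus one braid has the best exponent for truncation and for noise at once. Exact data do not improve the first exponent, and an infinite record does not improve the second.

\begin{remark}\label{RemC}{\rm
For the braid of \cite{D18} with $q>1$, the conclusion of Theorem \ref{ThL} holds for all $D<(q+1)/(q-1)$. With the same weight and the same number $K=2m-1$ of strands,
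\[
D_*=\Big(1+\frac1q\Big)^{2-1/m}<\Big(1+\frac1q\Big)^2<\frac{q+1}{q-1}.
\]
So rerouting always shortens the record by a power of $M$. As $q$ decreases to $1$, the exponent for the braid of \cite{D18} tends to infinity, while $D_*<4$.}
\end{remark}

\begin{remark}{\rm
In Theorem \ref{ThL}, ``infinitely many $M$'' cannot be replaced by ``all large $M$''; see the end of the proof of Theorem \ref{ThU}. We do not know whether the lower bound remains true if strands may share unobserved terms.}
\end{remark}

\section{Proofs}

The letter $C$ denotes positive constants that may change from line to line. In the proof of Lemma \ref{LemI} they are absolute. Elsewhere they may depend on the fixed parameters, but not on $M$, $N$ or the set $A$.

\subsubsection*{Interpolating kernels}

\emph{Proof of Lemma \ref{LemI}.} Multiplying $y$ and $\xi$ by $e^{-i\beta k}$, we may assume that $\beta=0$. Let $z=k_0+s+iv$ with real $s,v$ and $|v|\le N$. The product in $f$ has modulus at most $(|s|+2N)^{2n}\le N^{Cn}e^{s^2/(8N^2)}$. Since $\delta\ge1/N$,
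\[
|f(z)|\le N^{Cn}\exp\Big(\frac{\delta v^2}{2N}-\frac{\delta s^2}{4N}-\frac{s^2}{8N^2}\Big).
\]
As $|k-k_0|\ge N/2$ for $|k|>N$, this gives
\begin{equation}\label{fsum}
\sum_k|f(k)|\le N^{Cn},\qquad \sum_{|k|>N}|f(k)|\le N^{Cn}e^{-N\delta/16}.
\end{equation}
Moving the line of integration to $v=-N\sgn\omega$, we get
\[
\Big|\int_{-\infty}^\infty f(z)e^{-i\omega z}dz\Big|\le N^{Cn}e^{N\delta/2-N|\omega|}.
\]
By Poisson summation, $|F(\omega)|\le N^{Cn}e^{-N\delta/2}$ for $\delta\le|\omega|\le\pi$. For $0<|\omega|<\delta$, we have $|F(\omega)|\le N^{Cn}$ and $\varrho(\omega)\ge\varrho(\delta)$. Parseval's identity yields
\[
\Big|\sum_kf(k)y(k)\Big|\le N^{Cn}\big(e^{-N\delta/2}+\varrho(\delta)^{-1}\big)\|y\|_0.
\]
Finally, $f(k_0)=1$ and $f$ vanishes at the other integers in $[-n,n]$. Hence
\[
y(k_0)-\widehat y(k_0)=\sum_kf(k)y(k)-\sum_{|k|>N}f(k)y(k)+\sum_{n<|k|\le N}f(k)\xi(k),
\]
and (\ref{fsum}) bounds the last two sums. $\Box$

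\subsubsection*{Construction of the braids}

For any braid, let $A_j=\{k:d_j(k)\ne0\}$ be the set on which the $j$th strand is unobserved. We use two ways of building sequences.
\begin{itemize}
\item For $u\in\ell_2$, define $Ju$ by $(Ju)[k,d]=u(k)$. All its strands, and its observed subsequence, are equal to $u$. Also $\|Ju\|\le\sqrt m\|u\|$.
\item For $y$ vanishing outside $A_j$, define $I_jy$ by $(I_jy)[k,d_j(k)]=y(k)$ for $k\in A_j$, with all other terms zero. Its $j$th strand is $y$. Its other strands and its observed subsequence vanish.
\end{itemize}

\emph{Proof of Proposition \ref{PrD}.} Linearity is clear. Let $x\in\ell_2$, and let $\delta$ be so small that the $\delta$-neighbourhoods of the $\beta_j$ on the circle are disjoint. Let $U=Y_j$ on the $j$th neighbourhood, and $U=0$ elsewhere. The spectrum of the $j$th strand of $x-Ju$ vanishes near $\beta_j$, so $x-Ju\in\PP$. Moreover, $\|Ju\|\to0$ as $\delta\to0$. $\Box$

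\medskip
For $K\ge m$, put $p=K-m+1$. Given integers $0=n_0<n_1<\cdots$, define
\begin{equation}\label{relay}
d_j(k)=\max\big(0,\ ((i-j)\bmod K)-p+1\big)\quad\text{for } n_i<|k|\le n_{i+1},
\end{equation}
with residues taken in $\{0,\dots,K-1\}$, and $d_j(0)=0$. This is a braid in which the strands take turns in lane $0$:
\begin{equation}\label{rest}
d_j(k)=0\quad\text{if}\quad a\equiv j\!\!\pmod K\quad\text{and}\quad n_a<|k|\le n_{a+p}.
\end{equation}

\emph{Proof of Theorem \ref{ThW}.} (i) Since $\varrho$ is monotone and has infinite order, we have $\limsup_{N}N^{-s}\varrho(N^{-1/2})=\infty$ along the integers for every $s$. So for any integers $n,a\ge1$ there is an integer $N\ge2n$ with
\begin{equation}\label{choice}
N^{C_0n}\big(e^{-\sqrt N/16}+\varrho(N^{-1/2})^{-1}\big)\le1/a.
\end{equation}
Put $n_1=1$, let $n_{a+1}$ be such an $N$ for $n=n_a$, and use the braid (\ref{relay}). Every term of $x$ has the form $y_j(k_0)$. Take a large $a\equiv j\pmod K$. By (\ref{rest}) and Lemma \ref{LemI} with $\delta=N^{-1/2}$, the samples $x(km)$, $n_a<|k|\le n_{a+1}$, give $y_j(k_0)$ with error at most $r/a$.

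(ii) If $K=m-1$, then $A_1=\ZZ\setminus\{0\}$. Take $j=1$ and any $y\ne0$ such that $Y$ vanishes near $\beta_1$ and has mean zero. If $\varrho(\omega)=O(|\omega|^{-s})$ for an integer $s\ge1$, choose $j$ with $A_j$ infinite. There is $y\ne0$, supported on $s+1$ points of $A_j$, such that $Y$ has a zero of multiplicity at least $s$ at $\beta_j$. In both cases a small multiple of $I_jy$ is as required. $\Box$

\medskip
\emph{Proof of Proposition \ref{PrTwo}.} Start with $\pi_1(0)=0$ and $\pi_2(0)=1$. Before step $a=1,2,\dots$, a finite interval of integers has been divided between the two maps. Take $j\equiv a\pmod 2$ and $n\ge a$ such that $\pi_j$ is so far defined only within $[-n,n]$. Choose $N$ as in (\ref{choice}). Extend the interval in both directions, giving the points of $\TT$ to $\pi_j$ and the remaining points to the other map, until $\pi_j$ is defined on $[-N,N]$. Then $\pi_j(k)\in\TT$ for $n<|k|\le N$, and Lemma \ref{LemI} recovers $x(\pi_j(k_0))$, $|k_0|\le n$, with error at most $r/a$. Density holds because the two subsequences can be approximated separately by sequences whose spectra vanish near $0$. $\Box$

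\medskip
\emph{Proof of Theorem \ref{ThU}.} Let $\lambda=\gamma^{-1/p}$, so that $D_*=\lambda^K$ and $\gamma D_*=\lambda^{m-1}$. Use the braid (\ref{relay}) with
\[
n_i=\lceil\exp(i\lambda^i)\rceil,\qquad i\ge1.
\]
Then $\log n_{i+1}/\log n_i\to\lambda$. Also $n_{a+p}^\gamma\ge\frac12n_a\exp(p\lambda^a)$, and therefore
\begin{equation}\label{slack}
n_a\log n_{a+p}=o(n_{a+p}^\gamma).
\end{equation}

Let $M$ be large, with $n_i<M\le n_{i+1}$. The observed terms with $|k|\le M$ are known up to the noise. An unobserved term has the form $y_j(k_0)$ with $k_0\in A_j$, $|k_0|\le M$. Among the $K$ integers $i-p+1,\dots,i+m-1$, choose $a\equiv j\pmod K$. Put $n=n_a$ and $N=n_{a+p}$. Then
\[
M\le N\le n_{i+K}\le M^{D_*+o(1)},\qquad n\le n_{i+m-1}\le M^{\gamma D_*+o(1)}.
\]
By (\ref{rest}), the terms $y_j(k)$ with $n<|k|\le N$ are observed; in particular, $|k_0|\le n$. Apply Lemma \ref{LemI} with $\delta=N^{\gamma-1}$, for which $N\delta=\delta^{-q}=N^\gamma$. The error is at most
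\[
rN^{C_0n}\big(e^{-N^\gamma/16}+Le^{-cN^\gamma}\big)+N^{C_0n}\exp(-M^{\gamma D}).
\]
By (\ref{slack}), and since $n\log N=o(M^{\gamma D})$, this is at most $\exp(-bM^\gamma)$ for large $M$, with $b=\frac12\min(c,1/16)$.

Note that for $M=n_{i+1}$ the algorithm uses only a record of length $M^{D_*/\lambda+o(1)}$. $\Box$

\subsubsection*{Polynomials on thick sets}

\begin{lemma}\label{LemP}
Let $0<\sigma<\tau<1$, $\eta\in(0,1)$, $D>1$ and $\e=(\tau-\sigma)/3$. Let $A$ be $(\eta,\tau,D)$-thick at $M$, where $M$ is sufficiently large in terms of these parameters, and let $N=\lfloor M^D\rfloor$. If a polynomial $P$ of degree at most $N^\sigma$ satisfies $|P(k)|\le\exp(|k|^\sigma)$ on $A\cap[-N,N]$, then
\[
|P(z)|\le\exp(M^{1-\e})\quad\text{for all complex } z \text{ with } |z|\le2M.
\]
\end{lemma}

\emph{Proof of Lemma \ref{LemP}.} We may assume that $A\subset[-N,N]$, and that $|P(z_0)|\ge1$ for some $|z_0|\le2M$. Put $n=\lfloor N^\sigma\rfloor$.

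\emph{Step 1: a crude bound.} If $A$ has $a$ points outside $[-M,M]$, then
\[
G(M,N)\le\sum_{l=1}^a\frac1{M+l}\le\log\Big(1+\frac aM\Big).
\]
By (\ref{thick}), $M+a\ge N^\tau$. Hence $\#A\ge\eta M+a\ge\eta N^\tau>n$. Lagrange interpolation at $n+1$ points of $A$ gives
\begin{equation}\label{crude}
\log|P(z)|\le CN^\sigma\log N,\qquad |z|\le4N.
\end{equation}

\emph{Step 2: from points to intervals.} Let $Z(t)$ count the zeros $\zeta$ of $P$ with $|\zeta|\le t$, with multiplicity. Let $T$ be the largest of the numbers $2^iM$, $i\ge1$, such that $Z(T)>TM^{-\e}$; put $T=M$ if there is none. Then $Z(t)\le2tM^{-\e}$ for all $t>T$. Also $T\le\max(M,nM^\e)$, so $16T\le N$. We will show that $T=M$.

Call an integer $k$ \emph{good} if $\sum_\zeta|k-\zeta|^{-1}\le1$, and \emph{bad} otherwise. For an integer $t\in[T,N]$,
\[
\sum_{|\zeta|>4t}\frac1{|\zeta|}\le\int_{4t}^\infty\frac{Z(s)}{s^2}ds\le2M^{-\e}\log N+\frac n{4N}\le CM^{-\e}\log N.
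\]
So the number of bad $k$ with $t<|k|\le2t$ is at most
\[
\sum_{t<|k|\le2t}\sum_\zeta\min\Big(1,\frac1{|k-\zeta|}\Big)\le CZ(4t)\log N+4t\sum_{|\zeta|>4t}\frac1{|\zeta|}\le CtM^{-\e}\log N.
\]
It follows that the sum of $1/|k|$ over the bad $k$ with $T<|k|\le N$ is at most $CM^{-\e}\log^2N\le1$.

For an integer $t\in[16T,N]$, let $E_t$ be the union of the intervals $[k-\frac12,k+\frac12]$ over the good $k\in A$ with $16T<|k|\le t$. On such an interval,
\[
|P(s)|\le|P(k)|\prod_\zeta\Big(1+\frac1{2|k-\zeta|}\Big)\le e^{1/2}|P(k)|.
\]
Hence
\begin{equation}\label{onE}
\log|P(s)|\le2|s|^\sigma,\qquad s\in E_N.
\end{equation}
Put $g(t)=\frac12\int_{E_t}|s|^{-1}ds$. By convexity of $1/s$, the bound on bad points, and (\ref{G}),
\[
g(t)\ge G(16T,t)-1\ge G(M,t)-\log(16T/M)-1.
\]
Together with (\ref{thick}), this gives
\begin{equation}\label{gain}
t^\sigma e^{-g(t)}\le16e\,Tt^{\sigma-\tau}\le16e\,TM^{-3\e}.
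\end{equation}

\emph{Step 3: a harmonic majorant.} For $z\notin E_t$, let
\[
\varphi_t(z)=\frac12\int_{E_t}\frac{\sgn s}{z-s}\,ds,\qquad h_t(z)={\rm Re}\,e^{\varphi_t(z)}.
\]
The harmonic functions $h_t$ have three properties.
\begin{enumerate}
\item[(a)] $h_t\ge0$. Indeed, $|{\rm Im}\,\varphi_t|\le\pi/2$, since $\int_{-\infty}^\infty|{\rm Im}\,(z-s)^{-1}|\,ds=\pi$ for non-real $z$.
\item[(b)] $h_t(z)\ge e^{-1}\cos1>1/6$ for $|z|\ge3t$, since $|\varphi_t(z)|\le1$ there.
\item[(c)] $h_t(z)\le e^{1-g(t)}$ for $|z|\le8T$, since
\[
|\varphi_t(z)+g(t)|=\Big|\frac12\int_{E_t}\frac{z\,ds}{|s|(z-s)}\Big|\le\int_{16T}^\infty\frac{16T}{s^2}ds=1.
\]
\end{enumerate}
Let $\mathcal S$ consist of $N$ and of the numbers $2^l\cdot16T\le N$, $l\ge0$. Put
\[
H=C_1\log N\sum_{t\in\mathcal S}t^\sigma h_t.
\]
For each $s\in E_N$, there is $t\in\mathcal S$ such that $|s|\le6t$ and $h_t\ge1/6$ near $s$. If $|s|\le96T$, take $t=16T$, for which $h_t\equiv1$. Otherwise take $t$ with $3t<|s|\le6t$ and use (b). On the circle $|z|=4N$, we have $h_N\ge1/6$.

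By (a), (\ref{crude}) and (\ref{onE}), for a large constant $C_1$ the subharmonic function $\log|P|-H$ has non-positive upper limit at every boundary point of $\{|z|<4N\}\setminus E_N$. The maximum principle, (c) and (\ref{gain}) give
\begin{equation}\label{fine}
\log|P(z)|\le CTM^{-3\e}\log^2N\le TM^{-2\e},\qquad|z|\le8T.
\end{equation}

\emph{Step 4: conclusion.} The zeros counted by $Z(T)$ lie within distance $3T$ of $z_0$. Jensen's formula in the disc $|z-z_0|\le6T$ and (\ref{fine}) give $Z(T)\log2\le TM^{-2\e}$. Hence $Z(T)\le TM^{-\e}$, which forces $T=M$. The lemma now follows from (\ref{fine}). $\Box$

\medskip
\emph{Proof of Lemma \ref{LemT}.} We assume that $A\subset[-N,N]$ and that $M$ is large. We first cancel about $\eta M/2$ moments using only the points of $A'=A\cap[-M,M]$. Then we cancel all moments of order at most $N^\sigma$ by an exponentially small correction.

Let $l_0=\lfloor\eta M/2\rfloor$. The sequences $v$ on $A'$ with $\sum_kv(k)k^l=0$ for $0\le l<l_0$ form a subspace of dimension at least $\#A'/2$. So the orthogonal projection onto it has a diagonal entry at least $1/2$, say at $k_0$. Normalizing the corresponding column, we get $v$ in this subspace with $\|v\|=1$ and $v(k_0)\ge1/\sqrt2$. Note that $\sum|v(k)|\le M$. For an entire function $f$, Cauchy's estimates for the Taylor coefficients give
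\begin{equation}\label{taylor}
\Big|\sum_kv(k)f(k)\Big|\le M2^{1-l_0}\max_{|z|\le2M}|f(z)|\le e^{-\eta M/3}\max_{|z|\le2M}|f(z)|.
\end{equation}
In particular, $|V(\omega)|\le e^{-\eta M/4}$ for $|\omega|\le\omega_0=\eta/24$.

By (\ref{taylor}) and Lemma \ref{LemP}, every polynomial $P$ of degree at most $N^\sigma$ satisfies
\[
\Big|\sum_kv(k)P(k)\Big|\le e^{-\eta M/4}\max_{k\in A}|P(k)|e^{-|k|^\sigma}.
\]
By the Hahn--Banach theorem, there is $v'$ supported in $A$ such that $\sum|v'(k)|e^{|k|^\sigma}\le e^{-\eta M/4}$ and $\sum v'(k)P(k)=\sum v(k)P(k)$ for all these $P$. Put $y=v-v'$. Its moments of order at most $N^\sigma$ vanish, and
\[
|y(k_0)|\ge\frac12,\quad\|y\|\le2,\quad\sum_k|y(k)|e^{|k|^\sigma}\le e^{2M^\sigma},\quad|Y(\omega)|\le2e^{-\eta M/4}\ \ (|\omega|\le\omega_0).
\]

Let $q_1=\sigma/(1-\sigma)$; then $q_1>q$. For integers $1\le l\le N^\sigma$, Taylor's formula and the bound $|k|^le^{-|k|^\sigma}\le(l/(e\sigma))^{l/\sigma}$ give
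\[
|Y(\omega)|\le\sum_k|y(k)|\frac{|k\omega|^l}{l!}\le e^{2M^\sigma}\big(C_2\,l^{1/q_1}|\omega|\big)^l,
\]
where $C_2$ depends only on $\sigma$. Choose $b\in(0,1/2]$ with $C_2(2b)^{1/q_1}\le1/e$. Put $\delta=N^{\sigma-1}$, so that $\delta^{-q_1}=N^\sigma$, and define $\delta_1$ by $b\delta_1^{-q_1}=3M^\sigma$. For large $M$, we have $\delta<\delta_1<\omega_0$. Taking $l=\lfloor2b\min(N^\sigma,|\omega|^{-q_1})\rfloor$, we obtain
\begin{equation}\label{deep}
|Y(\omega)|\le\exp\big(-b\min(N^\sigma,|\omega|^{-q_1})\big),\qquad|\omega|\le\delta_1.
\end{equation}

Let $U=Y$ for $|\omega|\le\delta$, and $U=0$ on the rest of $[-\pi,\pi]$. By (\ref{deep}), $\|u\|\le e^{-bN^\sigma}$. To estimate $\|y-u\|_0$, we use $\log\varrho(\omega)\le C|\omega|^{-q}$.
\begin{itemize}
\item For $\delta<|\omega|\le\delta_1$, (\ref{deep}) gives $|Y|\varrho\le1$, because $q_1>q$ and $\delta_1\to0$.
\item For $\delta_1<|\omega|\le\omega_0$, we have $|Y|\varrho\le2\exp(CM^\sigma-\eta M/4)\le1$.
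\item For $\omega_0<|\omega|\le\pi$, we have $\varrho\le\varrho(\omega_0)$.
\end{itemize}
Hence $\|y-u\|_0\le1+2\varrho(\omega_0)$. $\Box$

\subsubsection*{Every braid has a thick strand}

\begin{lemma}\label{LemS}
Let $K\ge m$, $p=K-m+1$, $\eta=1/(2K)$, $\tau\in(0,1)$ and $1<D<\tau^{-K/p}$. In every braid with $K$ strands, one of the sets $A_j$ is $(\eta,\tau,D)$-thick at infinitely many $M$.
\end{lemma}

\emph{Proof of Lemma \ref{LemS}.} The assumptions give
\[
\theta=\max\Big(\eta,\ 1+\frac{\log\tau}{\log D}\Big)<\frac{m-1}K.
\]
For integers $3\le a\le b$, put
\[
\mu_j(a,b)=\frac12\sum_{k\in A_j,\ a<|k|\le b}\frac1{|k|\log|k|},\qquad\Delta(a,b)=\log\log b-\log\log a.
\]
Each $k\ne0$ belongs to exactly $m-1$ of the sets $A_j$, so $\sum_j\mu_j(3,t)=(m-1)\log\log t+O(1)$. It therefore suffices to prove that
\begin{equation}\label{share}
\mu_j(3,t)\le\theta\log\log t+O(1),\qquad t\to\infty,
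\end{equation}
whenever $A=A_j$ is thick at no $M\ge a_0$, for some integer $a_0\ge3$.

Given $a_l$, let $b_l$ be the least integer $b\ge a_l$ with $\#(A\cap[-b,b])\ge\eta b$. If there is none, put $b_l=\infty$ and stop. Otherwise (\ref{thick}) fails at $M=b_l$, so there is an integer $a_{l+1}\in[b_l,b_l^D]$ with
\begin{equation}\label{fail}
\log b_l+G(b_l,a_{l+1})<\tau\log a_{l+1}.
\end{equation}
In particular, $\log a_{l+1}>\tau^{-1}\log a_l$, so $\sum_l1/\log a_l<\infty$.

For $a_l<s\le b_l$, we have $\#(A\cap[-s,s])\le\eta s+2$. Summation by parts gives
\begin{equation}\label{sparse}
\mu_j(a_l,t)\le\eta\Delta(a_l,t)+C/\log a_l,\qquad a_l\le t\le b_l.
\end{equation}
For $k>b_l$, (\ref{G}) gives $\log k\ge\log b_l+G(b_l,k)$. Using (\ref{fail}), we get
\begin{align}
\mu_j(b_l,a_{l+1})&\le\sum_{b_l<k\le a_{l+1}}\frac{G(b_l,k)-G(b_l,k-1)}{\log b_l+G(b_l,k)}\le\log\frac{\log b_l+G(b_l,a_{l+1})}{\log b_l}\nonumber\\
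&\le\Delta(b_l,a_{l+1})+\log\tau\le\theta\,\Delta(b_l,a_{l+1}).\label{busy}
\end{align}
The last inequality holds because $\Delta(b_l,a_{l+1})\le\log D$ and $\log\tau<0$.

Add (\ref{sparse}) and (\ref{busy}) over the intervals preceding $t$. An incomplete interval $(b_l,t]$ contributes at most $\log D$. This proves (\ref{share}). $\Box$

\subsubsection*{From small observations to vanishing observations}

We use the trigonometric Remez inequality \cite[Theorem 5.1.2]{BE}. It states that if a real trigonometric polynomial of degree at most $n$ has modulus at most $1$ on a period, outside a set of measure at most $s\le\pi/2$, then its modulus is at most $e^{Cns}$ everywhere, with $C$ absolute. An inequality of this type is applied to prediction in a similar way in \cite{BKS}.

\begin{lemma}\label{LemE}
Let $\varrho=\varrho_q$. For all large $N$, every $u\in\ell_2$ coincides on $[-N,N]$ with some $w\in\ell_2$ such that $\|w\|_{\beta_j}\le\exp(CN^\gamma)\|u\|$ for $j=1,\dots,K$.
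\end{lemma}

\emph{Proof of Lemma \ref{LemE}.} Let $\delta=N^{\gamma-1}$, and let $\Omega$ be the circle with the $\delta$-neighbourhoods of all $\beta_j$ removed. For $v$ supported in $[-N,N]$, put $S(v)=\int_\Omega|V|^2d\omega$. Then $|V|^2\le S(v)/\delta$ outside a set of measure at most $(2K+1)\delta$. The Remez inequality for $|V|^2$ gives
\[
\|v\|^2\le\max|V|^2\le\exp(CN^\gamma)S(v).
\]
Let $W=V$ on $\Omega$ and $W=0$ elsewhere. The map $v\mapsto w|_{[-N,N]}$ is Hermitian, with quadratic form $S(v)/(2\pi)$. So it has an inverse of norm at most $\exp(CN^\gamma)$. Choose $v$ so that $w=u$ on $[-N,N]$. It remains to note that $\|w\|_{\beta_j}\le\varrho(\delta)\|v\|$ and $\varrho(\delta)\le\exp(CN^\gamma)$. $\Box$

\medskip
\emph{Proof of Theorem \ref{ThL}.} It suffices to consider $1<D<D_*=\gamma^{-K/p}$. Choose $\gamma<\sigma<\tau<1$ with $D<\tau^{-K/p}$, and put $\eta=1/(2K)$. By Lemma \ref{LemS}, some $A_j$ is $(\eta,\tau,D)$-thick at arbitrarily large $M$. For such $M$, let $N=\lfloor M^D\rfloor$. Take $y$ and $u$ from Lemma \ref{LemT} and multiply both by $e^{i\beta_jk}$. Then take $w$ from Lemma \ref{LemE} for the resulting $u$, and put
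\[
x=I_jy+J(w-u).
\]

The observed subsequence of $x$ is $w-u$. It vanishes on $[-N,N]$, and its norm is at most $\exp(CN^\gamma-bN^\sigma)=o(\exp(-M^{\gamma D}))$.

The $j$th strand is $(y-u)+w$. Its norm $\|\cdot\|_{\beta_j}$ is at most $1+2\varrho(\eta/24)+o(1)$. It coincides with $y$ on $[-N,N]$, so $\max_{|t|\le mM}|x(t)|\ge1/2$.

For $l\ne j$, the $l$th strand is $w-u$. The function $U$ is supported in a shrinking neighbourhood of $\beta_j\ne\beta_l$, so $\|u\|_{\beta_l}\le C\|u\|$. Hence $\|w-u\|_{\beta_l}=o(1)$.

Put $R=2+2\varrho(\eta/24)$. For large $M$, the sequence $rx/R$ has the required properties with $\kappa=1/(2R)$. In both observation models, this sequence and its negative can produce zero data. Every algorithm then errs by at least $\kappa r$ on one of them. $\Box$

\medskip
\emph{Proof of Remark \ref{RemC}.} In the braid of \cite{D18}, one of the sets $A_j$ is $\{1,2,\dots\}$. For it, $Me^{G(M,t)}\ge(Mt/2)^{1/2}$. If $1<D<(q+1)/(q-1)=1/(2\gamma-1)$, choose $\tau\in(\gamma,1)$ with $D(2\tau-1)<1$. Then $A_j$ is $(\eta,\tau,D)$-thick at all large $M$. The proof of Theorem \ref{ThL} applies with this fact in place of Lemma \ref{LemS}. $\Box$

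\end{document}
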